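# INEXACT INERTIAL FORWARD–BACKWARD METHODS WITH NONSUMMABLE CHANGES OF THE METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact variable metric forward–backward method with extrapolation parameter $(k-1)/(k+a)$, $a>2$, has an $o(1/k^2)$ rate and weakly convergent iterates on solvable convex composite problems. This is known when $D_{k+1}\preceq(1+\eta_k)D_k$ with $\{\eta_k\}$ summable, which forces the metrics $D_k$ to converge. We prove that in finite dimension, for uniformly bounded and uniformly positive metrics, both conclusions persist if $\eta_k\le c/k$ up to a summable term, with $c<2(a-2)$. The algorithm is unchanged. Our condition on the errors reduces to the known one when $\{\eta_k\}$ is summable, and it always admits the usual polynomial tolerances. The restrictions on $c$ and on the dimension are both necessary. For $c\ge 2(a-2)$ the exact iterates can be unbounded in the plane, and in $\ell^2$ every nonsummable $\{\eta_k\}$ admits a quadratic counterexample. For well-posed problems and $c<2(a-2)$, the $o(1/k^2)$ rate holds in every Hilbert space, under an error condition weaker than summability.

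**Key words.** Convex optimization, inertial forward–backward algorithms, variable metric, inexact proximal operator, nested convex sets.

**AMS subject classifications.** 65K05, 90C25, 90C30.

## 1. Introduction.

Many models in imaging and statistics lead to the problem

$$\min_{x\in\mathcal H}F(x)\equiv f(x)+g(x),\tag{1.1}$$

where $\mathcal H$ is a Hilbert space, $f$ and $g$ are convex, and $f$ is smooth. Forward–backward (FB) methods alternate a gradient step on $f$ with a proximal step on $g$. In their inertial version, due to Nesterov [16] and to Beck and Teboulle [6], the step starts from the point

$$x_k+\beta_k(x_k-x_{k-1}),\qquad\text{for instance with}\quad \beta_k=\frac{k-1}{k+a}.\tag{1.2}$$

The objective error is then $\mathcal O(1/k^2)$ for $a\ge2$. For $a>2$ the iterates converge weakly [10] and the rate is $o(1/k^2)$ [4].

Inexact steps were studied in [19, 22], and steps taken in a variable metric $D_k$ in [7]. Bonettini, Rebegoldi and Ruggiero [8] combined the two in the algorithm iSFBEM. Their main result [8, Theorems 3.2 and 3.3] gives the $o(1/k^2)$ rate and weak convergence for $a>2$, under weighted summability of the errors and the condition

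$$D_{k+1}\preceq(1+\eta_k)D_k,\qquad \eta_k\ge0,\tag{1.3}$$

with $\sum_k\eta_k<\infty$.

Later work has clarified the role of the other parameters. With a fixed metric, the iterates also converge weakly for $a=2$ [9, 13], even in the presence of errors [18]. The rate $o(1/k^2)$ cannot be improved by any prescribed divergent factor, already on the real line [23]. The summability of $\{\eta_k\}$, which comes from the quasi-Fejér theory of [11], is still assumed in later scaled versions of the method such as [17]. It is a strong restriction: the metrics must converge, and the whole run has only a finite budget for increasing them. To our knowledge, it has not been relaxed for this scheme on general convex problems.

In this paper we allow $\eta_k\le c/k$, up to a summable term, for uniformly bounded and uniformly positive metrics. Such metrics need not converge. Our results compare with [8] as follows.

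- In finite dimension and for $c<2(a-2)$, we prove the $o(1/k^2)$ rate and the convergence of the iterates (Theorem 3.2). No coercivity or growth condition is needed, and the polynomial tolerances of [8, Corollary 3.2] remain admissible. The case $c=0$ is the finite-dimensional case of [8, Theorems 3.2 and 3.3].
- In any Hilbert space and for $c<2(a-2)$, we obtain the rate $\mathcal O(1/k^2)$ for coercive problems and $o(1/k^2)$ for well-posed ones, under weaker error conditions than in [8] (Theorem 3.1).
- The constant is exact. For $c\ge2(a-2)$ the iterates can be unbounded in $\mathbb R^2$, and for $c>2(a-2)$ even the rate $\mathcal O(1/k^2)$ can fail in $\mathbb R$ (Theorem 4.1).
- In $\ell^2$, both conclusions can fail for every nonsummable $\{\eta_k\}$ (Theorem 4.2). Thus, for general problems, the condition on $\{\eta_k\}$ can be relaxed only in finite dimension.

The usual Lyapunov estimate, centered at a minimizer, loses the factor $\prod_{i<k}(1+\eta_i)\approx k^c$. We center it at a sublevel set instead. This gives a contraction, up to the distance of the iterates from that set, and a geometric inequality for nested convex sets then controls the sum of these distances. That inequality is in the spirit of the length bounds for self-contracted curves [14, 12, 21], and induction on the dimension is also used in [21]. Related differences between finite and infinite dimension for gradient flows appear in [20].

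Section 2 contains the assumptions on the problem and the geometric tools. Section 3 recalls the algorithm and proves the positive results. The counterexamples are in Section 4, a metric selection rule for image deblurring is in Section 5, and Section 6 concludes.

## 2. Problem formulation and preliminaries.

### 2.1. Notations.

The symbol $\preceq$ denotes the Loewner order on bounded self-adjoint operators. For $0<\eta\le\gamma$ we set $\mathcal D_\eta^\gamma=\{D:\eta\mathcal I\preceq D\preceq\gamma\mathcal I\}$ and $\|x\|_D^2=\langle Dx,x\rangle$. The projection onto a closed convex set $Y$ in this norm is $P_{Y,D}$, while $\operatorname{dist}$ refers to the norm of $\mathcal H$. We write $s_+=\max\{s,0\}$, and $A\asymp B$ when $A/B$ lies between two positive constants.

### 2.2. Problem formulation.

**Assumption 1.**

(i) $g:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

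(ii) $f$ is convex and has an $L$-Lipschitz gradient on a closed convex set $Y$ with $\operatorname{dom}g\subseteq Y\subseteq\operatorname{dom}f$.

(iii) The solution set $S$ of (1.1) is nonempty.

We put $v(x)=F(x)-\min F$ and $S_\mu=\{x:v(x)\le\mu\}$ for $\mu\ge0$. These sets are closed and convex, and $S_0=S$.

### 2.3. Basic results of convex analysis.

Let $y\in Y$, $\alpha>0$ and $D\in\mathcal D_\eta^\gamma$. As in [8], we write $\tilde x\approx_\epsilon p_{\alpha,D}(y)$ if $\tilde x$ minimizes

$$x\mapsto g(x)+\tfrac1{2\alpha}\|x-y+\alpha D^{-1}\nabla f(y)\|_D^2$$

up to an error $\epsilon$ in the value.

**Lemma 2.1** ([8, Lemma 2.4]). *Let Assumption 1 hold, let $\tilde x\approx_\epsilon p_{\alpha,D}(y)$, and suppose that*

$$f(\tilde x)\le f(y)+\langle\nabla f(y),\tilde x-y\rangle+\tfrac1{2\alpha}\|\tilde x-y\|_D^2.\tag{2.1}$$

*Then there are $\bar\epsilon,\hat\epsilon\ge0$ with $\bar\epsilon+\hat\epsilon\le\epsilon$ such that, for all $z\in\mathcal H$,*

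$$F(\tilde x)+\tfrac12\|z-\tilde x\|_{D/\alpha}^2\le F(z)+\tfrac12\|z-y\|_{D/\alpha}^2+\bar\epsilon+\sqrt{2\hat\epsilon}\,\|z-\tilde x\|_{D/\alpha}.\tag{2.2}$$

The proof in [8] uses the descent inequality only at the pair $(y,\tilde x)$, as stated here. The remaining results of this section are the only places where finite dimension enters the convergence analysis.

**Lemma 2.2.** *Let Assumption 1 hold with $\dim\mathcal H<\infty$. For all $\mu,\varepsilon>0$ there is $K$ such that $\operatorname{dist}(x,S)\le\varepsilon\|x\|+K$ on $S_\mu$.*

*Proof.* Otherwise there are $p_i\in S_\mu$ with $\operatorname{dist}(p_i,S)>\varepsilon\|p_i\|+i$. Then $\|p_i\|\to\infty$, and we may assume $p_i/\|p_i\|\to u$. Fix $x^*\in S$ and $t\ge0$. For large $i$, convexity gives $v(x^*+t(p_i-x^*)/\|p_i\|)\le t\mu/\|p_i\|$, so $x^*+tu\in S$. Hence $\operatorname{dist}(p_i,S)\le\big\|p_i-x^*-\|p_i\|u\big\|=o(\|p_i\|)$, a contradiction. □

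An *$\varepsilon$-chain* in $\mathbb R^n$ consists of points $p_0,\dots,p_N$, numbers $s_0\le\dots\le s_N$ and, for $i\in I=\{0,\dots,N-1\}$, vectors $u_i$ with $\|u_i\|\le1$ and numbers $d_i\ge0$, such that

$$\|p_m-p_i\|\le s_m-s_i,\qquad\langle u_i,p_m-p_i\rangle\ge d_i-\varepsilon(s_m-s_i)\qquad(0\le i<m\le N).\tag{2.3}$$

For an interval $J=\{i_0,\dots,i_1-1\}\subseteq I$ we set

$$|J|=s_{i_1}-s_{i_0},\qquad\Delta(J)=\max_{i,j\in J}\big(d_i+\langle u_i,p_i-p_j\rangle\big),$$

with $\Delta(\emptyset)=0$. Note that $d_i\le\Delta(J)\le\Delta(I)$ for $i\in J$.

**Lemma 2.3.** *For every $n\ge0$ and $\theta>0$ there are $\varepsilon>0$ and $K\ge 0$ such that every $\varepsilon$-chain in $\mathbb R^n$ satisfies $\sum_{i\in I}d_i\le\theta|I|+K\Delta(I)$.*

*Proof.* We use induction on $n$. For $n=0$, (2.3) gives $d_i\le\varepsilon(s_{i+1}-s_i)$, so we take $\varepsilon=\theta$. Let $n\ge1$, and let $\varepsilon',K'$ be the constants for $(n-1,\theta/4)$. Decreasing $\varepsilon'$, we may assume $K'\varepsilon'\le\theta/4$. We will choose $\varepsilon\le\varepsilon'/2$.

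Call $J$ *flat* if some unit vector $\nu$ satisfies $|\langle u_i,\nu\rangle|\le\varepsilon'/2$ for all $i\in J$. Projecting this part of the chain onto $\nu^\perp$ gives an $\varepsilon'$-chain and increases $\Delta(J)$ by at most $\varepsilon'|J|/2$. Hence $\sum_Jd_i\le\frac\theta2|J|+K'\Delta(J)$ for flat $J$.

Split $I$ from left to right into pieces, closing each piece as soon as it ceases to be flat. Only the last piece can be flat, and every piece is flat once its last index is removed. Therefore

$$\sum_{i\in I}d_i\le\frac\theta2|I|+(K'+1)\sum_{\text{pieces }J}\Delta(J).\tag{2.4}$$

Let $J$ be a nonflat piece. We can successively pick $n$ of the vectors $u_i$, $i\in J$, each at distance greater than $\varepsilon'/2$ from the span of the previous ones. Together with $0$ they form a simplex $T_J$ in the unit ball, of volume at least $(\varepsilon'/2)^n/n!$. Thus $T_J$ contains a ball of radius $\rho=\rho(n,\varepsilon')>0$.

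Fix $\tau\in(0,1/2]$ with $2\tau(K'+1)\le\theta/4$. Fix a finite set $\mathcal N$ that meets every ball of radius $\tau\rho$ contained in the unit ball. Neither choice depends on $\varepsilon$ or on the chain.

Let $(i,j_J)$ attain $\Delta(J)$, and choose $u_J\in\mathcal N\cap\big((1-\tau)u_i+\tau T_J\big)$. Then $u_J=\sum_{l\in J}\mu_lu_l$ with $\mu_l\ge0$, $\sum\mu_l\le1$ and $\mu_i\ge1-\tau$. The number $b_J=\sum_l\mu_l(d_l+\langle u_l,p_l\rangle)$ satisfies

$$\begin{aligned}
b_J-\langle u_J,p_{j_J}\rangle&\ge\tfrac12\Delta(J)-\tau|J|,\\
b_J-\langle u_J,p_m\rangle&\le\varepsilon(s_m-s_{\min J})&&\text{for }m>\max J,\\
b_J-\langle u_J,p_j\rangle&\le\Delta(I)&&\text{for }j\in I.
\end{aligned}\tag{2.5}$$

Let $J_1,\dots,J_r$ be, in order, the pieces with the same vector $u_J=u$, and write $j_l=j_{J_l}$. The last two lines of (2.5) give

$$\sum_{l=1}^r\big(b_{J_l}-\langle u,p_{j_l}\rangle\big)=b_{J_r}-\langle u,p_{j_1}\rangle+\sum_{l<r}\big(b_{J_l}-\langle u,p_{j_{l+1}}\rangle\big)\le\Delta(I)+2\varepsilon|I|.$$

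We sum over $u\in\mathcal N$, use the first line of (2.5), and add the flat piece if there is one:

$$\sum_{\text{pieces }J}\Delta(J)\le(2\tau+4\varepsilon\,\#\mathcal N)|I|+(2\,\#\mathcal N+1)\Delta(I).$$

By (2.4), it suffices to take $\varepsilon\le\varepsilon'/2$ with $4\varepsilon\,\#\mathcal N\,(K'+1)\le\theta/4$. □

**Corollary 2.1.** *For every $n$ and $\theta>0$ there is $K=K(n,\theta)$ with the following property. If $C_0\supseteq\dots\supseteq C_N\supseteq C\ne\emptyset$ are closed convex subsets of $\mathbb R^n$ and $p_i\in C_i$, then*

$$\sum_{i<N}\operatorname{dist}(p_i,C_{i+1})\le\theta\sum_{i<N}\|p_{i+1}-p_i\|+K\max_{i\le N}\operatorname{dist}(p_i,C).$$

*Proof.* Let $s_i=\sum_{l<i}\|p_{l+1}-p_l\|$ and $d_i=\operatorname{dist}(p_i,C_{i+1})$. Let $u_i$ be the unit vector pointing from $p_i$ to its projection onto $C_{i+1}$, with $u_i=0$ if $d_i=0$. Then $\langle u_i,x-p_i\rangle\ge d_i$ on $C_{i+1}$, so (2.3) holds for every $\varepsilon$. For $x\in C$ we also have $d_i+\langle u_i,p_i-p_j\rangle\le\langle u_i,x-p_j\rangle\le\|x-p_j\|$. Thus $\Delta(I)\le\max_j\operatorname{dist}(p_j,C)$, and Lemma 2.3 applies. □

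## 3. Algorithm and convergence analysis.

### 3.1. The algorithm iSFBEM.

> **Algorithm 1** (iSFBEM [8]).
>
> Choose $\alpha_{-1}>0$, $\delta\in(0,1)$ and $x_{-1}=x_0\in Y$. For $k=0,1,\dots$, given $\beta_k,\epsilon_k\ge0$ and $D_k\in\mathcal D_\eta^\gamma$:
>
> STEP 1. Set $y_k=P_{Y,D_k}(x_k+\beta_k(x_k-x_{k-1}))$.
>
> STEP 2. For $\alpha=\alpha_{k-1},\delta\alpha_{k-1},\delta^2\alpha_{k-1},\dots$ compute $\tilde x\approx_{\epsilon_k}p_{\alpha,D_k}(y_k)$, until (2.1) holds with $y=y_k$ and $D=D_k$.
>
> STEP 3. Set $\alpha_k=\alpha$ and $x_{k+1}=\tilde x$.

The test (2.1) holds whenever $\alpha\le\eta/L$, so only finitely many reductions occur in the whole run. Hence there are $\bar\alpha>0$ and $\bar k\ge2$ with $\alpha_k=\bar\alpha$ for $k\ge\bar k-1$.

### 3.2. Convergence analysis.

Let $\bar\epsilon_k,\hat\epsilon_k$ be error parameters for which (2.2) holds at iteration $k$. We write $\|\cdot\|_k=\|\cdot\|_{D_k/\alpha_k}$; these norms are uniformly equivalent to $\|\cdot\|$. We also set

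$$v_k=v(x_k),\qquad w_k=x_k-x_{k-1},\qquad e_k=k\big(v_k+\|w_k\|^2\big)^{1/2},$$

$$E(m,k)=\Big(\sum_{i=m}^{k-1}i^2\bar\epsilon_i\Big)^{1/2}+\sum_{i=m}^{k-1}i\sqrt{\hat\epsilon_i}.$$

Note that $E(m,k)\le E(m,l)+E(l,k)$ for $m\le l\le k$. The letter $M$ denotes constants that are independent of the iteration indices and may change from line to line.

**Assumption 2.** $\beta_0=0$ and $\beta_k=(k-1)/(k+a)$ for $k\ge1$, with $a>2$.

**Assumption 3.** The operators $D_k\in\mathcal D_\eta^\gamma$ satisfy (1.3), and

$$\sum_{k\ge1}\Big(\eta_k-\frac ck\Big)_+<\infty\qquad\text{for some }0\le c<2(a-2).$$

**Assumption 4.** There are integers $1\le k_0<k_1<\cdots$ such that

$$\sup_j\sum_{k_j\le k<k_{j+1}}\eta_k<\infty\qquad\text{and}\qquad\sum_jE(k_j,k_{j+1})<\infty.$$

**Remark 3.1.** If $\sum\eta_k<\infty$, an upper bound $\gamma$ follows from (1.3), and Assumption 4 is equivalent to the summability of $\{k^2\bar\epsilon_k\}$ and $\{k\sqrt{\hat\epsilon_k}\}$. For the nontrivial implication, choose $k_j$ with $\sum_{k\ge k_j}k^2\bar\epsilon_k\le4^{-j}$. Thus for $c=0$ our assumptions are those of [8, Theorems 3.2 and 3.3]. For $c>0$ the metrics may have no limit, as $D_k=\exp(c\sin\log k)\,\mathcal I$ shows, and they need not commute.

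#### 3.2.1. Some fundamental lemmas.

**Lemma 3.1.** *Let Assumption 1 hold. For $k\ge1$, $\tau\ge1$ and $q\in\operatorname{dom}F$,*

$$\begin{aligned}&\big(2\tau^2v_{k+1}+\|x_k+\tau w_{k+1}-q\|_k^2\big)^{1/2}\\&\quad\le\big(2\tau(\tau-1)v_k+2\tau v(q)+\|x_k+\tau\beta_kw_k-q\|_k^2+2\tau^2\bar\epsilon_k\big)^{1/2}+2\tau\sqrt{2\hat\epsilon_k}.\end{aligned}\tag{3.1}$$

*In particular,*

$$\big(2v_{k+1}+\|w_{k+1}\|_k^2\big)^{1/2}\le\big(2v_k+\beta_k^2\|w_k\|_k^2+2\bar\epsilon_k\big)^{1/2}+2\sqrt{2\hat\epsilon_k}.\tag{3.2}$$

*Proof.* Apply (2.2) with $z=x_k+(q-x_k)/\tau\in Y$. Convexity gives $v(z)\le(1-1/\tau)v_k+v(q)/\tau$. The projection is nonexpansive, so $\|z-y_k\|_k\le\|z-x_k-\beta_kw_k\|_k$. Multiplying by $2\tau^2$ we obtain $A^2\le B^2+sA$, where $A$ and $B$ are the two square roots in (3.1) and $s=2\tau\sqrt{2\hat\epsilon_k}$. This implies $A\le B+s$. For (3.2), take $\tau=1$ and $q=x_k$. □

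**Lemma 3.2.** *Suppose that nonnegative numbers satisfy $A_{i+1}\le(\varrho_iA_i^2+b_i)^{1/2}+r_i$ for $m\le i<k$, and let $\Pi_i=\prod_{l=i}^{k-1}\varrho_l$. Then*

$$A_k\le\Big(\Pi_mA_m^2+\sum_{i=m}^{k-1}\Pi_{i+1}b_i\Big)^{1/2}+\sum_{i=m}^{k-1}\Pi_{i+1}^{1/2}r_i.$$

*Proof.* Use induction on $k$ and the inequality $(\varrho(P+Q)^2+b)^{1/2}\le(\varrho P^2+b)^{1/2}+\varrho^{1/2}Q$. □

The next lemma is the classical estimate of [6, 8], written for a reference point that need not be a minimizer. We set

$$t_k=1+\frac ka,\qquad z_k=x_k+\frac{k-1}aw_k,$$

so that, under Assumption 2,

$$z_k=x_k+t_k\beta_kw_k,\qquad z_{k+1}=x_k+t_kw_{k+1}.\tag{3.3}$$

**Lemma 3.3.** *Let Assumptions 1–2 and (1.3) hold. For $k\ge m\ge\bar k$ and $q\in\operatorname{dom}F$,*

$$e_k+\|x_k-q\|\le M\exp\Big(\sum_{i=m-1}^{k-1}\eta_i\Big)\Big(e_m+\|x_m-q\|+k\sqrt{v(q)}+E(m,k)\Big),$$

*where $M$ depends only on $a$, $\eta/\bar\alpha$ and $\gamma/\bar\alpha$.*

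*Proof.* Let $A_i^2=2t_{i-1}^2v_i+\|z_i-q\|_{i-1}^2$. Since $t_i(t_i-1)\le t_{i-1}^2$, inequality (3.1) with $\tau=t_i$ gives

$$A_{i+1}\le\big((1+\eta_{i-1})A_i^2+2t_iv(q)+2t_i^2\bar\epsilon_i\big)^{1/2}+2t_i\sqrt{2\hat\epsilon_i}.$$

We have $A_m\le M(e_m+\|x_m-q\|)$. By Lemma 3.2, all $A_i$ with $m\le i\le k$ obey the asserted bound. By (3.3), $x_k$ is a convex combination of $x_m,z_{m+1},\dots,z_k$, so $\|x_k-q\|$ obeys it too. Finally, $k\sqrt{v_k}\le aA_k$ and $k\|w_k\|\le2a\|z_k-x_k\|$. □

The following estimate has no exponential factor, and it contracts the initial term.

**Lemma 3.4.** *Let Assumptions 1–3 hold. There are $\kappa>0$, $M_1$ and $k_*\ge\bar k$ such that, for all $k\ge m\ge k_*$ and all $\mu\ge0$,*

$$e_k\le M_1\Big(\Big(\frac mk\Big)^\kappa e_m+\max_{m\le i\le k}\operatorname{dist}(x_i,S_\mu)+k\sqrt\mu+E(m,k)\Big).\tag{3.4}$$

*Proof.* Since $c<2(a-2)$, we can fix $\lambda\in(2,a-c/2)$ and then $\vartheta,\kappa\in(0,1)$ with

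$$3\kappa<\min\{\lambda-2,\ (2-\vartheta)(a-\lambda)-c\}.$$

Put $\pi_k=1+(\eta_{k-1}-\frac c{k-1})_+$. Then $\prod\pi_k<\infty$ and $\|\cdot\|_k^2\le\pi_k(1+\frac c{k-1})\|\cdot\|_{k-1}^2$ for $k\ge\bar k$. All constants and thresholds below are independent of $\mu$.

Let $\mathrm d_k(\cdot)$ be the distance to $S_\mu$ in the norm $\|\cdot\|_k$, and set

$$\tau_k=1+\frac k\lambda,\qquad u_k=x_k+\frac{k-1}\lambda w_k,\qquad s_k=\frac{a-\lambda}{k+a},\qquad N_k^2=2\tau_{k-1}^2v_k+\mathrm d_{k-1}(u_k)^2.$$

A direct computation gives

$$x_k+\tau_kw_{k+1}=u_{k+1},\qquad\tilde u_k:=x_k+\tau_k\beta_kw_k=(1-s_k)u_k+s_kx_k.$$

By convexity of $\mathrm d_k$ and Young's inequality,

$$\mathrm d_k(\tilde u_k)^2\le(1+\vartheta s_k)(1-s_k)^2\,\mathrm d_k(u_k)^2+(s_k^2+s_k/\vartheta)\,\mathrm d_k(x_k)^2.$$

Moreover,

$$\frac{\tau_k(\tau_k-1)}{\tau_{k-1}^2}=1-\frac{\lambda-2}k+\mathcal O(k^{-2}),$$

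$$(1+\vartheta s_k)(1-s_k)^2\Big(1+\frac c{k-1}\Big)=1-\frac{(2-\vartheta)(a-\lambda)-c}k+\mathcal O(k^{-2}).$$

Apply (3.1) with $\tau=\tau_k$ and with $q$ the $\|\cdot\|_k$-projection of $\tilde u_k$ onto $S_\mu$. With $\Theta_k=k\mu+\operatorname{dist}(x_k,S_\mu)^2/k+k^2\bar\epsilon_k$, we obtain for large $k$

$$N_{k+1}\le\big(\pi_k(1-3\kappa/k)N_k^2+M\Theta_k\big)^{1/2}+Mk\sqrt{\hat\epsilon_k}.\tag{3.5}$$

To control the velocity, let $G_k^2=k^2(2v_k+\|w_k\|_{k-1}^2)$. We have

$$\frac{(k+1)^2}{k^2}\beta_k^2\Big(1+\frac c{k-1}\Big)=1-\frac{2a-c}k+\mathcal O(k^{-2}),\qquad2a-c>4>3\kappa.$$

Also $2(k+1)^2v_k\le2(1-3\kappa/k)k^2v_k+M_0N_k^2/k$ for some $M_0>0$. Multiplying (3.2) by $k+1$ therefore gives, for large $k$,

$$G_{k+1}\le\big(\pi_k(1-3\kappa/k)G_k^2+M_0N_k^2/k+M\Theta_k\big)^{1/2}+Mk\sqrt{\hat\epsilon_k}.\tag{3.6}$$

Set $U_k^2=N_k^2+(\kappa/M_0)G_k^2$. From (3.5), (3.6) and the triangle inequality in $\mathbb R^2$,

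$$U_{k+1}\le\big(\pi_k(1-2\kappa/k)U_k^2+M\Theta_k\big)^{1/2}+Mk\sqrt{\hat\epsilon_k}.$$

We apply Lemma 3.2. Here $\Pi_i\le M(i/k)^{2\kappa}$, so $\sum_{i=m}^{k-1}\Pi_{i+1}/i\le M$. Since $e_k\le MU_k$ and $U_m\le M(e_m+\operatorname{dist}(x_m,S_\mu))$, inequality (3.4) follows. □

For the rest of this section, $\Lambda\ge2$ is a power of two with $M_1\Lambda^{-\kappa}\le1/4$.

#### 3.2.2. Convergence rates in Hilbert spaces.

We call (1.1) *well-posed* if $\operatorname{dist}(x,S)\to0$ as $v(x)\to0$.

**Theorem 3.1.** *Let Assumptions 1–3 hold and suppose that $\sup_mE(m,2m)<\infty$. Then $\{v_k\}_{k\ge1}$ is bounded, and*

$$\limsup_ke_k\le M\Big(\limsup_k\operatorname{dist}(x_k,S)+\limsup_mE(m,2m)\Big).\tag{3.7}$$

*In particular:*

(i) *if $F$ is coercive, then $v_k=\mathcal O(1/k^2)$ and $\|w_k\|=\mathcal O(1/k)$;*

(ii) *if (1.1) is well-posed and $E(m,2m)\to0$, then $v_k=o(1/k^2)$ and $\|w_k\|=o(1/k)$.*

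*Proof.* Summing over dyadic blocks shows that $\{\bar\epsilon_k\}$ and $\{\sqrt{\hat\epsilon_k}\}$ are summable. For large $k$ we have $\beta_k^2\|w_k\|_k^2\le\pi_k\|w_k\|_{k-1}^2$. Hence (3.2) and Lemma 3.2 show that $\{v_k\}$ is bounded.

Take $\mu=0$ and $m=\lfloor k/\Lambda\rfloor$ in (3.4). For large $k$,

$$e_k\le\tfrac14e_m+M_1\Big(\max_{m\le i\le k}\operatorname{dist}(x_i,S)+\sum_{l=0}^{\log_2\Lambda}E(2^lm,2^{l+1}m)\Big).$$

If the right-hand side of (3.7) is finite, induction shows that $\{e_k\}$ is bounded. Taking upper limits then gives (3.7), and (i) follows.

For (ii), choose $\mu_0>0$ with $\operatorname{dist}(\cdot,S)\le1$ on $S_{\mu_0}$. Let $x\in S_\mu$ with $\mu\ge\mu_0$, and let $p$ be its projection onto $S$. The point $p+(\mu_0/\mu)(x-p)$ lies in $S_{\mu_0}$ and also projects to $p$, so $\operatorname{dist}(x,S)\le\mu/\mu_0$. Thus $\operatorname{dist}(x_k,S)$ is bounded, and (3.7) gives $v_k\to0$. Then $\operatorname{dist}(x_k,S)\to0$, and (3.7) gives $e_k\to0$. □

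**Remark 3.2.** Part (i) admits $\bar\epsilon_k=\mathcal O(k^{-3})$ and $\hat\epsilon_k=\mathcal O(k^{-4})$. Part (ii) admits $\bar\epsilon_k=o(k^{-3})$ and $\hat\epsilon_k=o(k^{-4})$. Such errors need not satisfy the summability conditions of [8].

#### 3.2.3. The $o(1/k^2)$ rate and convergence of the iterates in finite dimension.

We now prove the main result, in which $S$ may be unbounded and the problem need not be well-posed.

**Theorem 3.2.** *Let $\dim\mathcal H<\infty$ and let Assumptions 1–4 hold. Then $\{x_k\}$ converges to a solution of (1.1), and*

$$F(x_k)-\min F=o(1/k^2),\qquad\|x_k-x_{k-1}\|=o(1/k).$$

*If Assumption 4 holds with $k_j=2^j$, then also*

$$\sum_{k\ge1}\Big(\sqrt{F(x_k)-\min F}+\|x_k-x_{k-1}\|\Big)<\infty.\tag{3.8}$$

*Proof.* *Step 1: blocks.* We thin out $\{k_j\}$: start from a term that is at least $k_*$, and each time keep the first term that is at least $\Lambda$ times the previous one kept. Each new block lies in the union of one old block and an interval $[m,\Lambda m]$. By Assumption 3 and the subadditivity of $E$, Assumption 4 is preserved. We may thus assume $k_0\ge k_*$ and $k_{j+1}\ge\Lambda k_j$, with equality if the original sequence was $2^j$. Put

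$$B_j=\{k_j,\dots,k_{j+1}\},\quad\bar e_j=\max_{k\in B_j}e_k,\quad\ell_j=\operatorname{diam}\{x_k:k\in B_j\},\quad E_j=E(k_j,k_{j+1}).$$

Fix an integer $r\ge3$ with $2M_1\Lambda^{2-r}\le1/4$, and fix a horizon $N\ge r$. No constant below depends on $N$. Let

$$\mu_j=\max\{v_k:k\in B_j\cup\dots\cup B_N\}\quad(j\le N),\qquad\mu_j=0\quad(j>N).$$

The sets $C_j=S_{\mu_j}$ decrease with $j$ and contain $S$. For $0\le j\le N$ define

$$h_j=\max_{k\in B_j}\operatorname{dist}(x_k,C_{j+r}),\qquad b_j=\sum_{i=j+r-1}^N\Lambda^{j+1-i}\bar e_i.$$

Let $\Sigma_e,\Sigma_\ell,\Sigma_h$ be the sums of $\bar e_j,\ell_j,h_j$ over $0\le j\le N$. Since $\sqrt{v_k}\le\bar e_i/k_i$ on $B_i$,

$$k_{j+1}\sqrt{\mu_{j+r-1}}\le b_j,\qquad\sum_{j=0}^Nb_j\le2\Lambda^{2-r}\Sigma_e.\tag{3.9}$$

*Step 2: the distances $h_j$ control the motion.* For $1\le j\le N$ and $k\in B_j$, apply (3.4) with $m=k_{j-1}$ and $\mu=\mu_{j+r-1}$. Since $C_{j+r}\subseteq C_{j+r-1}$, we get

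$$\bar e_j\le\tfrac14\bar e_{j-1}+M_1(h_{j-1}+h_j+b_j+E_{j-1}+E_j).$$

Sum over $j$. By (3.9) and the choice of $r$, the terms $M_1b_j$ contribute at most $\Sigma_e/4$. Therefore

$$\Sigma_e\le M(1+\Sigma_h).\tag{3.10}$$

Next apply Lemma 3.3 on $B_j$, with $m=k_j$ and with $q$ the projection of $x_{k_j}$ onto $C_{j+r}$. The exponential factor is bounded by Assumption 4, so $\ell_j\le M(\bar e_j+h_j+b_j+E_j)$. With (3.9) and (3.10), this gives a constant $M_2$ such that

$$\Sigma_\ell\le M_2(1+\Sigma_h).\tag{3.11}$$

*Step 3: the motion controls the distances $h_j$.* Let $p_j\in C_j$ be an iterate attaining $h_j$, and let

$$R=\max\{\operatorname{dist}(x_k,S):k_0\le k\le k_{N+1}\}.$$

Consecutive blocks share an index, so $\|p_{j+r}-p_j\|\le\ell_j+\dots+\ell_{j+r}$.

We apply Corollary 2.1, with $C=S$, to the points $p_j$ and sets $C_j$ in each residue class modulo $r$. In each class the polygonal length is at most $2\Sigma_\ell$, and the last $h_j$ is at most $R$. Hence

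$$\Sigma_h\le2r\theta\,\Sigma_\ell+r(K+1)R.\tag{3.12}$$

We choose $\theta=1/(4rM_2)$. Then (3.11) and (3.12) give $\Sigma_\ell\le M_3(1+R)$ for some $M_3$.

*Step 4: conclusion.* Assumption 4 implies $\sup_mE(m,2m)<\infty$, so by Theorem 3.1 the iterates lie in one sublevel set. Lemma 2.2 with $\varepsilon=1/(2M_3)$ gives

$$R\le\frac{\|x_{k_0}\|+\Sigma_\ell}{2M_3}+M.$$

It follows that $\Sigma_\ell$ and $R$ are bounded independently of $N$. By (3.12) and (3.10), so is $\Sigma_e$. Thus

$$\sum_{j\ge0}\ell_j<\infty,\qquad\sum_{j\ge0}\bar e_j<\infty.$$

The first inequality shows that $\{x_k\}$ is a Cauchy sequence. The second gives $e_k\to0$, which is the pair of rates. The limit is a minimizer by lower semicontinuity. Finally, if $k_{j+1}=\Lambda k_j$, then $\sum_{k\in B_j}e_k/k\le(1+\log\Lambda)\bar e_j$, and (3.8) follows. □

**Corollary 3.1.** *Let $\dim\mathcal H<\infty$ and let Assumptions 1–3 hold. Suppose that one of the following conditions is satisfied:*

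- *$\epsilon_k=\mathcal O(1/k^p)$ with $p>4$;*
- *$\hat\epsilon_k\equiv0$ and $\bar\epsilon_k=\mathcal O(1/k^p)$ with $p>3$.*

*Then all conclusions of Theorem 3.2 hold, including (3.8).*

*Proof.* The numbers $E(2^j,2^{j+1})$ decay geometrically, and the dyadic sums of $\{\eta_k\}$ are bounded by Assumption 3. □

## 4. Sharpness of the condition on the metric.

All examples in this section satisfy Assumptions 1–2 and use exact steps, $Y=\mathcal H$ and $\alpha_k\equiv1$. They are built by successive small perturbations of the objective, each acting on a much longer time scale than the previous one. Morteza [15] uses a construction of this kind, with nested solution sets, for the Nesterov flow with a fixed metric and subcritical damping.

### 4.1. The constant $2(a-2)$.

We begin with a continuous model. The metric grows while the trajectory moves and is reset at each turning point, which lowers the effective damping. The exponent $2\nu/3$ in the proof is the one known for the absolute value with a fixed metric and damping $\nu/t$ [1]; see also [3].

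**Lemma 4.1.** *Let $a>2$, $T_0>0$, $(X_0,V_0)\ne(0,0)$ and $\chi\in[0,2a]$. There is a piecewise smooth function $d:(0,\infty)\to[1,2]$, equal to $1$ on a neighborhood of $(0,T_0]$ and with $t^{-\chi}d(t)$ nonincreasing, such that*

$$\ddot X+\frac{a+1}t\dot X\in-\frac1{d(t)}\,\partial|\cdot|(X),\qquad X(T_0)=X_0,\quad\dot X(T_0)=V_0,\tag{4.1}$$

*has exactly one solution on $[T_0,\infty)$ with locally Lipschitz derivative. Moreover:*

(a) *if $\chi>2(a-2)$, then $\sup_tt^2|X(t)|=\infty$;*

(b) *if $\chi=2(a-2)-\sigma$ with $\sigma>0$, then $t|\dot X(t)|\le K$ for all $t\ge T_0$, and $X$ has zeros $T''>T'>T_0$ with $\int_{T'}^{T''}t\dot X^2\,dt\ge1/(K\sigma)$. Here $K\ge1$ does not depend on $\sigma$.*

*Proof.* Let $W=|X|+\frac12d\dot X^2$. On an interval where $d$ is proportional to $t^{\chi'}$, with $\chi'\in\{0,\chi\}$,

$$\dot W=-(a+1-\chi'/2)\,d\dot X^2/t.\tag{4.2}$$

Hence $-2(a+1)W/t\le\dot W\le0$. We will let $d$ jump only where $\dot X=0$, so $W$ is continuous, bounded and positive. The zeros of $X$ are therefore simple, and the solution is obtained uniquely by solving a linear equation between consecutive zeros.

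Start with $d=1$. If $X$ eventually had constant sign, then $(t^{a+1}\dot X)'=\mp t^{a+1}$ would make $\dot X$ unbounded. So $X$ and $\dot X$ have arbitrarily large zeros. Fix a zero $T'>T_0$ of $X$ and a large zero $T_1>T'$ of $\dot X$.

For $i\ge1$, put $d(t)=(t/T_i)^\chi$ from $T_i$ until the next zero $T_{i+1}$ of $\dot X$. Let $r_i=|X(T_i)|=W(T_i)$ and $\varepsilon_i=\sqrt{r_i}/T_i$. The function $\Phi(s)=X(T_i+\sqrt{r_i}\,s)/X(T_i)$ solves

$$\Phi''+\frac{(a+1)\varepsilon_i}{1+\varepsilon_is}\Phi'=-(1+\varepsilon_is)^{-\chi}\operatorname{sign}\Phi,\qquad\Phi(0)=1,\quad\Phi'(0)=0.$$

For $\varepsilon_i=0$ the solution consists of two parabolic arcs. It has a simple zero at $\sqrt2$, its derivative has a simple zero at $s_*=2\sqrt2$, and $\int_0^{s_*}\Phi'^2=\frac23s_*$. By the implicit function theorem, these quantities change by $\mathcal O(\varepsilon_i)$ for small $\varepsilon_i$, uniformly in $\chi$. With $\nu=a+1-\chi/2$, (4.2) then gives

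$$\frac{T_{i+1}}{T_i}=1+s_*\varepsilon_i+\mathcal O(\varepsilon_i^2),\qquad\frac{r_{i+1}}{r_i}=1-\frac{2\nu}3s_*\varepsilon_i+\mathcal O(\varepsilon_i^2).\tag{4.3}$$

Choose $T_1$ large, independently of $\chi$, so that $\varepsilon_1$ is small. By induction, $d\le2$, $T_{i+1}\ge(1+\varepsilon_i)T_i$ and $1/\varepsilon_{i+1}\ge1+1/\varepsilon_i$. Thus $\sum\varepsilon_i^2$ is bounded uniformly in $\chi$, and (4.3) yields $r_i\asymp T_i^{-2\nu/3}$. Since $T_{i+1}-T_i\ge\sqrt{r_i}$, we get $T_i\to\infty$. Consequently, with constants independent of $\chi$,

$$t^2W(t)\asymp t^{(\chi-2(a-2))/3}\quad(t\ge T_1),\qquad\int_{T_i}^{T_{i+1}}t\dot X^2\,dt\asymp\int_{T_i}^{T_{i+1}}tW\,dt.$$

Taking $t=T_i$ proves (a). In case (b), $t^2W$ is bounded uniformly in $\sigma$, and $\int_{T_1}^\infty t\dot X^2dt\asymp\int_{T_1}^\infty t^{-1-\sigma/3}dt\asymp1/\sigma$. It remains to take a sufficiently large zero $T''$ of $X$. □

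**Theorem 4.1.** *Let $a>2$. In each of the following cases there are a solvable problem with $f=0$ and $g$ convex and Lipschitz, and uniformly bounded, uniformly positive metrics with $D_{k+1}\preceq(1+c/k)D_k$ for $k\ge1$, for which the exact Algorithm 1 behaves as stated.*

(i) *If $c\ge2(a-2)$: $\mathcal H=\mathbb R^2$ and the iterates are unbounded.*

(ii) *If $c>2(a-2)$: $\mathcal H=\mathbb R$ and $\limsup_kk^2v_k=\infty$.*

*Proof.* In (i) we may assume $c=2(a-2)$. We treat both cases in the plane, starting from the origin, with $F(x,\xi)=g(x)$ and

$$\|(w,\omega)\|_{D_k}^2=d_kw^2+(\omega-b_kw)^2,\qquad d_k\in[1,2],\quad|b_k|\le1.$$

In case (ii) we will have $b_k\equiv0$, and the second coordinate can be dropped.

The first coordinates $x_k$ form a run of Algorithm 1 in $\mathbb R$ with metrics $d_k$, and $w_k,z_k,e_k$ refer to this run. For the second coordinates $\xi_k$, put $\Xi_k=\xi_k+\frac{k-1}a(\xi_k-\xi_{k-1})$. Minimizing in $\xi$ in the proximal step and using (3.3), we find

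$$\Xi_{k+1}-\Xi_k=b_k(z_{k+1}-z_k),\qquad\xi_{k+1}=(1-1/t_k)\xi_k+\Xi_{k+1}/t_k.\tag{4.4}$$

Call $(g,\{d_k\},\{b_k\})$ a *stage* if:

- $g\ge0$ is convex and Lipschitz, and its zero set is a compact interval $I$ with nonempty interior;
- the metrics satisfy $D_{k+1}\preceq(1+c/k)D_k$, and $(d_k,b_k)=(1,0)$ for all large $k$.

*Claim.* Given a stage and numbers $k',R,\varepsilon>0$, we can add to $g$ a nonnegative convex $\varepsilon$-Lipschitz function, and change the metrics for $k>k'$, so as to obtain a stage with an index $k>k'$ at which $\xi_k>R$ in case (i), or $k^2v_k>R$ in case (ii).

The Claim implies the theorem. Start from $g=\operatorname{dist}(\cdot,[-1,1])$ and identity metrics, and apply it with $R=1,2,\dots$, each time taking $k'$ beyond the indices already found. Proximal points, and hence each fixed iterate, depend continuously on $g$ under locally uniform convergence. So if the numbers $\varepsilon$ decrease fast enough, all the strict inequalities survive in the limit. The zero sets are nested compact intervals, so the limit function has minimum $0$. We now prove the Claim.

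*Step 1: the perturbation.* For the given stage, Theorem 3.2 shows that $x_k\to q\in I$ and $e_k\to0$. Choose $\bar x$ and $r>0$ with $[\bar x-2r,\bar x+2r]\subseteq I$ and $|q-\bar x|>2r$. Replace $g$ by

$$g_h=g+h^2|\cdot-\bar x|,\qquad h>0\text{ small},$$

keeping the metrics for the moment. Let $W_k=g_h(x_k)+\frac12d_{k-1}w_k^2$.

Fix $m>k'$ so large that $(d_k,b_k)=(1,0)$ for $k\ge m-1$, and that $e_m+\|x_m-q\|$ is as small as needed for all small $h$. Lemma 3.3 with reference point $q$ gives $|x_k-q|\le r/2+Mkh$ for $k\ge m$. With reference point $\bar x$ it gives $W_k\le M/k^2$. Both constants are independent of $h$.

Let $k(h)$ be the first index $k\ge m$ with $W_k\le h^2r$. The two bounds show that $hk(h)$ stays between positive constants as $h\to0$.

At $k=k(h)$, the point $x_k$ is interior to $I$ and $w_k=\mathcal O(h)$. The optimality condition of the last step gives $|w_k-\beta_{k-1}w_{k-1}|\le h^2$. Hence $w_{k-1}=w_k+\mathcal O(h^2)$. Also $x_{k-1}\in I$, so $W_{k-1}=W_k+\mathcal O(h^3)$. As $W_{k-1}>h^2r$, along a sequence $h\to0$ we have

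$$\big(hk(h),\ x_{k(h)}-\bar x,\ w_{k(h)}/h\big)\to(T_0,X_0,V_0),\qquad T_0>0,\quad|X_0|+\tfrac12V_0^2=r.$$

*Step 2: passage to the continuous model.* Take $\chi\in[0,2a]$ with $\chi<c$, to be specified, and let $d$ and $X$ be given by Lemma 4.1. Redefine $d_k=d(kh)$ for $k\ge k(h)$. For small $h$ and these $k$,

$$d_{k+1}\le\Big(1+\frac1k\Big)^\chi d_k\le\Big(1+\frac{c+\chi}{2k}\Big)d_k,\qquad\beta_k^2d_k\le d_{k-1}.\tag{4.5}$$

By (3.2), $W_k\le h^2r$ for all $k\ge k(h)$. The iterates thus remain interior to $I$, the ratios $w_k/h$ are bounded, and

$$\frac{w_{k+1}-w_k}{h^2}+\frac{a+1}{h(k+a)}\,\frac{w_k}h\in-\frac1{d(kh)}\,\partial|\cdot|(x_{k+1}-\bar x).$$

The piecewise linear interpolants of $x_k-\bar x$ and $w_k/h$ at the times $kh$ are therefore bounded and equi-Lipschitz, and each of their limits solves (4.1). By uniqueness,

$$x_k-\bar x-X(kh)\to0,\qquad w_k/h-\dot X(kh)\to0,\tag{4.6}$$

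uniformly for $kh$ in compact subsets of $(T_0,\infty)$.

*Step 3: case (ii).* Take $\chi>2(a-2)$. By Lemma 4.1(a), there is $T>T_0$ with $T^2|X(T)|>R$. At $k=\lfloor T/h\rfloor$ we have $k^2v_k=(kh)^2|x_k-\bar x|>R$ for small $h$. We reset $d_k=1$ after this index.

*Step 4: case (i).* Take $\chi=c-\sigma$ with $\sigma>0$ small, and let $K,T',T''$ be as in Lemma 4.1(b). Put $\varrho=\sqrt{c\sigma}/(2K)$. Let $B=-\varrho X$ on $[T',T'']$ and $B=0$ elsewhere, and set $b_k=B(kh)$ for $k\ge k(h)$. Then $|b_k|\le\varrho r\le1$ and $|b_{k+1}-b_k|\le\varrho K/k$. For $k\ge c$, Young's inequality gives

$$(\omega-b_{k+1}w)^2\le\Big(1+\frac ck\Big)(\omega-b_kw)^2+\frac\sigma{2k}w^2.$$

Together with (4.5) and $d_k\ge1$, this proves $D_{k+1}\preceq(1+c/k)D_k$.

By (4.4), summation by parts and (4.6), the total change of $\Xi_k$ after the index $m$ tends, as $h\to0$, to

$$-\int_{T'}^{T''}\dot B\Big(X+\frac ta\dot X\Big)dt=\frac\varrho a\int_{T'}^{T''}t\dot X^2dt\ge\frac{\sqrt c}{2aK^2\sqrt\sigma}.$$

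The value $\Xi_m$ is bounded independently of $\sigma$ and of small $h$. Choosing first $\sigma$ and then $h$ small, we make the final constant value of $\Xi_k$ larger than $R$. By (4.4), $\xi_k$ converges to this value. We reset $d_k=1$ for $k>T''/h+2$, which does not affect $\xi_k$.

*Step 5.* In both cases, take $h^2\le\varepsilon$ and replace $|x-\bar x|$ by $(|x-\bar x|-s)_+$ with $s>0$ small. The strict inequality persists and the zero set has interior again. This proves the Claim. □

Theorems 3.2 and 4.1 give an exact criterion. For exact steps and uniformly bounded, uniformly positive metrics, the bound $D_{k+1}\preceq(1+c/k)D_k$ guarantees convergence of the iterates on all finite-dimensional problems satisfying Assumption 1 **if and only if $c<2(a-2)$**.

### 4.2. Necessity of summability in infinite dimension.

**Theorem 4.2.** *Let $a>2$, and let $\eta_k\ge0$ with $\sum\eta_k=\infty$. There are a continuous convex quadratic $f$ on $\ell^2$ with a unique minimizer, and metrics $D_k\in\mathcal D_{1/6}^6$ satisfying (1.3), such that the exact Algorithm 1 with $g=0$ and a suitable starting point has $\sup_k\|x_k\|=\infty$ and $\limsup_kk^2v_k=\infty$.*

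*Proof.* Denote the coordinates by $x(i)$ and the canonical basis by $\mathbf e_i$. Let $H_0=\mathcal I$ and

$$\|x\|_{H_j}^2=\sum_{i\ne j+1}x(i)^2+\big(x(j+1)-2x(j)\big)^2\qquad(j\ge1).$$

The spectrum of $H_j$ lies in $[3-2\sqrt2,3+2\sqrt2]$, so $H_j\in\mathcal D_{1/6}^6$. We start from $x_0=\mathbf e_1$ and use $f_j(x)=\frac12\sum_{i\le j}\mu_ix(i)^2$ with $0<\mu_i\le1/6$. The step $\alpha=1$ is then always accepted.

At stage $j$ the objective is $f_j$, and the metrics are convex combinations of $H_0,\dots,H_j$, equal to $H_j$ for large $k$. The iterates stay in the span of $\mathbf e_1,\dots,\mathbf e_{j+1}$. By Theorem 3.2 they converge to a point $q=R_j\mathbf e_{j+1}$, and $e_k\to0$. At stage $0$ we have $f_0=0$ and $R_0=1$.

To pass to stage $j+1$, take $m$ large and, for $k\ge m$, redefine

$$D_k=(1-\theta_k)H_j+\theta_kH_{j+1},\qquad\theta_m=0,\qquad\theta_{k+1}=\min\{1,\theta_k+\eta_k/36\}.$$

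Then $D_{k+1}\preceq(1+36(\theta_{k+1}-\theta_k))D_k$, so (1.3) holds. Since $\sum\eta_k=\infty$, we have $\theta_k=1$ from some index $m'$ on.

Set $\mu_{j+1}=h^2$. We apply Lemma 3.3 with the growth factors $36(\theta_{k+1}-\theta_k)$, whose sum is $36$:

$$e_k+\|x_k-q\|\le K\big(e_m+\|x_m-q\|+kh|R_j|\big)\qquad(k\ge m),$$

where $K$ depends only on $a$. Choose first $m$ large and then $h$ small. At $k=\lfloor1/(200Kh)\rfloor\ge m'$ we obtain $e_k+\|x_k-q\|\le|R_j|/100$. Hence $\|z_k-q\|\le|R_j|/100$, and

$$\|x_k\|>\frac{|R_j|}2,\qquad k^2f_{j+1}(x_k)>\Big(\frac{R_j}{400K}\Big)^2.\tag{4.7}$$

For $i\ge m'$, (3.3) gives $z_{i+1}-z_i=-t_iH_{j+1}^{-1}\nabla f_{j+1}(y_i)$. Since $f_{j+1}$ does not depend on $x(j+2)$, the functional

$$\varphi(x)=\langle H_{j+1}\mathbf e_{j+2},x\rangle=x(j+2)-2x(j+1)$$

is constant along $\{z_i\}_{i\ge m'}$. As $z_i\to R_{j+1}\mathbf e_{j+2}$, we get

$$|R_{j+1}|=|\varphi(z_k)|\ge2|R_j|-\sqrt5\,|R_j|/100\ge\tfrac32|R_j|.$$

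At each stage we take $m$ beyond all indices already used in (4.7). Each fixed iterate depends continuously on the Hessian in operator norm. So, if the $\mu_j$ decrease fast enough, all inequalities (4.7) remain true for $f=\frac12\sum_{i\ge1}\mu_ix(i)^2$. Its only minimizer is $0$, and $|R_j|\to\infty$. □

## 5. An application: metric selection for image deblurring with Poisson noise.

In [8, Section 5], $f$ is a Kullback–Leibler discrepancy with blurring matrix $H$ and positive background, $Y$ is the nonnegative orthant, and $g$ is a Total Variation term plus the indicator of $Y$. The metric there is the thresholded split gradient scaling

$$\hat D(y,\gamma)=\operatorname{diag}\Big(\max\Big\{\frac1\gamma,\min\Big\{\gamma,\frac y{H^T\mathbf 1}\Big\}\Big\}\Big)^{-1}.$$

To ensure summability it is used with thresholds $\gamma_k\to1$, so the scaling disappears in the limit.

Theorem 3.2 allows a fixed threshold $\gamma>1$. Choose $0<c<2(a-2)$, take $D_k=\hat D(y_k,\gamma)$ for $k=0,1$, and set, entry by entry,

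$$D_{k+1}=\min\big\{\hat D(y_{k+1},\gamma),\ (1+c/k)D_k\big\}\qquad(k\ge1).\tag{5.1}$$

The rule is explicit, because the projection onto the orthant is the same for all diagonal metrics. It satisfies Assumption 3 with $\eta=1/\gamma$.

The duality gap test of [8, Proposition 4.2] gives $\hat\epsilon_k=0$. With tolerances $\mathcal O(k^{-p})$, $p>3$, Corollary 3.1 yields the $o(1/k^2)$ rate and convergence of $x_k$ and $y_k$ to a solution $x^*$. Since $\prod(1+c/k)=\infty$, rule (5.1) then gives $D_k\to\hat D(x^*,\gamma)$. The limit metric is therefore the scaling associated with the restored image.

## 6. Conclusions and future work.

In finite dimension, iSFBEM keeps its $o(1/k^2)$ rate and convergent iterates when uniformly bounded, uniformly positive metrics grow at relative speed $c/k$ with $c<2(a-2)$ and the errors satisfy Assumption 4. Convergence of the iterates can fail for every larger $c$ and at the endpoint. For general problems in infinite dimension, summability of $\{\eta_k\}$ cannot be weakened.

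We have not determined the rate of the objective values at $c=2(a-2)$, nor whether Assumption 4 is the weakest possible condition on the errors. The constants in Theorem 3.2 depend on the dimension and have not been made explicit. The practical performance of rule (5.1) remains to be tested numerically.
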